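\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\HA}{\mathsf{HA}}
\newcommand{\CPL}{\textbf{CPL}}
\newcommand{\CPLs}{\textbf{CPL*}}
\newcommand{\SGL}{\mathbf{SGL}}
\newcommand{\ipc}{\vdash_{\mathrm i}}
\newcommand{\nd}{\vdash^{\!\ast}}
\newcommand{\Prv}{\Box_T}
\newcommand{\Orc}{{\boxdot}}
\newcommand{\Fef}{\triangle}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\Neg}{\mathrm{Neg}}

\title{The Provability Logic of Heyting Arithmetic\\
with $\Sigma_n$ Excluded Middle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $n\ge1$ we determine the provability logic of Heyting arithmetic
extended by excluded middle for $\Sigma_n$ formulas. The logic is decidable
and does not depend on $n$. It consists of intuitionistic G\"odel-L\"ob
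logic, excluded middle for boxed formulas, and the boxed forms of Visser's
rules. We also axiomatize the principles that are always true rather than
always provable.

In the disjunction-free language we obtain an arithmetical completeness
theorem for the constructive provability logic \CPLs{} of Simmons and
Toninho. Over transitive accessibility relations, and in a classical
metatheory, its valid formulas are exactly the provable principles of any
$\Sigma_1$-sound finite extension of Heyting arithmetic that proves
$\Sigma_1$ excluded middle. Here necessity is ordinary provability, and
possibility is the consistency of a Feferman-style provability statement.
\end{abstract}

\noindent
A stratified logic program may contain a rule like this one, in which the box
refers to a lower stratum:
\[
\mathsf{path}\supset\neg\Box\,\mathsf{edge}\supset\mathsf{noedge}
\]
\citet{st12} designed the constructive provability logics \CPL{} and \CPLs{}
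to give such rules a proof theory. Strata become worlds, and $\Box A$ says
that $A$ is derivable at every accessible world. The logics validate L\"ob's
rule, which explains their name. The classical logic \textbf{GL} has a
stronger claim to that name: by a theorem of \citet{sol76}, it consists of
exactly the principles that Peano arithmetic can prove about its own
provability predicate. Is there a theory for which constructive provability
logic does the same job?

The rule above suggests where to look. The lower stratum is finished before
the rule is used, so it either derives $\mathsf{edge}$ or does not. We may
therefore argue by cases on $\Box\,\mathsf{edge}$, although we may not argue
by cases on $\mathsf{edge}$. In other words, the first of the following
schemes is valid and the second is not:
\begin{gather*}
(\Box A\supset C)\supset(\neg\Box A\supset C)\supset C\\
(A\supset C)\supset(\neg A\supset C)\supset C
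\end{gather*}
Peano arithmetic validates both schemes, and Heyting arithmetic $\HA$
validates neither. Since provability is a $\Sigma_1$ property, the natural
candidates are the \emph{semi-classical} theories
$\HA_n=\HA+\Sigma_n\mbox{-LEM}$ for $n\ge1$, which have excluded middle for
$\Sigma_n$ formulas \citep{abhk04}. The weakest of them, $\HA_1$, adds to
$\HA$ the arithmetical form of the limited principle of omniscience.

We show that this guess is right. Over transitive accessibility relations,
\CPLs{} is arithmetically sound and complete for every $\Sigma_1$-sound
extension of $\HA_1$ by a single sentence (Theorem~\ref{thm:cpl}). The box is
the standard provability predicate. The diamond, which in \CPLs{} is not dual
to the box, needs an interpretation of its own.

The language of \CPLs{} has no disjunction, and disjunction brings new
principles. For example, each $\HA_n$ verifies
\[
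\Box(\neg A\supset B\vee C)\supset
\Box\big((\neg A\supset B)\vee(\neg A\supset C)\big).
\]
We find all of them. For the box and all the intuitionistic connectives, we
prove both of Solovay's completeness theorems for every $\HA_n$ with $n\ge1$
(Theorems~\ref{thm:main} and~\ref{thm:true}). The two ends of the
semi-classical hierarchy were settled by Solovay and, for $\HA$, by
\citet{moj22}. As far as we know, the levels in between had not been treated.

\subsection*{Outline}

Section~\ref{sec:two} reduces validity in \CPLs{} to finite models and fixes
the arithmetical setting. Section~\ref{sec:oracle} contains the main
technical step, a form of de Jongh's theorem that any finite extension of
$\HA$ can prove about itself. Section~\ref{sec:embed} combines it with
Solovay's construction. Solovay's sentences take care of the accessibility
relation, and de Jongh's theorem takes care of intuitionistic reasoning
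inside each world. We apply the result to \CPLs{} in Section~\ref{sec:cpl}
and to the language with disjunction in Section~\ref{sec:axiom}. Earlier work
is discussed in Section~\ref{sec:conc}.

\section{Two readings of the modalities}\label{sec:two}

Propositions are built from atoms with $\bot,\wedge,\vee,\supset,\Box$ and
$\Diamond$. We put $\neg A=A\supset\bot$ and $\top=\neg\bot$. A
\emph{\CPL-proposition} contains neither $\wedge$ nor $\vee$, a
\emph{$\Box$-proposition} contains no $\Diamond$, and a \emph{plain}
proposition contains no modality. The letter $M$ ranges over \emph{modal}
propositions, those of the form $\Box B$ or $\Diamond B$. We write $\ipc$ for
derivability in intuitionistic propositional logic.

\subsection{Models}

A \emph{frame} is a set of worlds with a transitive, converse well-founded
relation $\prec$. A \emph{model} assigns to each world $w$ of a frame a set
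$\mathrm{Th}_w$ of plain propositions. We define forcing by recursion on
propositions:
\begin{itemize}
\item $\Box B$ \emph{holds} at $w$ if $v\Vdash B$ for all $v\succ w$, and
$\Diamond B$ \emph{holds} at $w$ if $v\Vdash B$ for some $v\succ w$.
\item $A^w$ is the plain proposition obtained from $A$ by replacing each
outermost modal subformula by $\top$ if it holds at $w$, and by $\bot$
otherwise.
\item $w\Vdash A$ if $A^w\in\mathrm{Th}_w$.
\end{itemize}
A proposition is valid in a model if every world forces it. We need two kinds
of model:
\begin{itemize}
\item In a \emph{context model}, $\mathrm{Th}_w=\{C:\gamma_w\ipc C\}$, where
$\gamma_w$ is a finite consistent set of plain \CPL-propositions.
\item In a \emph{substitution model},
$\mathrm{Th}_w=\{C:{}\ipc\theta_wC\}$, where $\theta_w$ substitutes plain
propositions for atoms.
\end{itemize}

\subsection{Derivability at accessible worlds}

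A context $\Gamma$ is a finite set of judgments $A[w]$, where $A$ is a
\CPL-proposition. Say that $\Box B$ (respectively $\Diamond B$)
\emph{$\Gamma$-holds} at $w$ if $\Gamma\nd B[v]$ for all (respectively some)
$v\succ w$. With this abbreviation, the natural deduction rules of \CPLs{}
over a frame are those of Figure~\ref{fig:nd}. Derivability at $w$ is the
least relation closed under the rules, and is defined after derivability at
all $v\succ w$. It depends only on the hypotheses at worlds $v\succeq w$;
this is part of the generalized weakening principle of \citet{st12}. The
tethered logic \CPL{} is obtained by requiring $v=w$ in $\bot E$ and $ME$. A
proposition $A$ is \emph{valid over a frame} if $A[w]$ is derivable from
every context, for every world $w$.

\begin{figure}[t]
\[
\frac{A[w]\in\Gamma}{\Gamma\nd A[w]}\,\mathit{hyp}
\qquad
\frac{w\preceq v\quad\Gamma\nd\bot[v]}{\Gamma\nd C[w]}\,\bot E
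\qquad
\frac{M\mbox{ $\Gamma$-holds at }w}{\Gamma\nd M[w]}\,MI
\]
\[
\frac{\Gamma,A[w]\nd B[w]}{\Gamma\nd A\supset B[w]}\,{\supset}I
\qquad
\frac{\Gamma\nd A\supset B[w]\quad\Gamma\nd A[w]}{\Gamma\nd B[w]}\,{\supset}E
\]
\[
\frac{w\preceq v\qquad\Gamma\nd M[v]\qquad
(M\mbox{ $\Gamma$-holds at }v)\longrightarrow\Gamma\nd C[w]}
{\Gamma\nd C[w]}\,ME
\]
\caption{\CPLs{} over a transitive accessibility relation}\label{fig:nd}
\end{figure}

\begin{lemma}[Evaluation]\label{lem:eval}
Suppose that $\Gamma\nd\bot[v]$ for no $v\succ w$. Let $B'$ result from $B$
by replacing each outermost modal subformula by $\top$ if it $\Gamma$-holds
at $w$, and by $\bot$ otherwise. Let $\Gamma^w=\{B':B[w]\in\Gamma\}$. Then
$\Gamma\nd A[w]$ if and only if $\Gamma^w\ipc A'$.
\end{lemma}

\begin{proof}
Adding hypotheses at $w$ changes neither the supposition nor which modal
propositions $\Gamma$-hold at worlds $v\succeq w$.

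If $M$ $\Gamma$-holds at $w$, then $MI$ derives $M[w]$. Otherwise the last
premise of $ME$ is vacuous, and we derive $\neg M[w]$. By induction on $B$,
both $B\supset B'$ and $B'\supset B$ are derivable at $w$. The intuitionistic
rules for $\supset$ and $\bot$ are available at $w$, so the backward
direction follows.

The forward direction is by induction on the derivation at $w$. The rules
$\mathit{hyp}$, ${\supset}I$, ${\supset}E$ and $MI$ are immediate, and in
$\bot E$ we must have $v=w$. Consider $ME$. If $M$ $\Gamma$-holds at $v$, the
last premise supplies a subderivation of the conclusion. If it does not, then
$ME$ also derives $\bot[v]$, so $v=w$. In that case $M'=\bot$, and the
induction hypothesis gives $\Gamma^w\ipc\bot$.
\end{proof}

\begin{lemma}[Finite models]\label{lem:finite}
For a \CPL-proposition $A$ the following are equivalent:
\begin{enumerate}
\item[(a)] $A$ is valid in \CPLs{} over all frames.
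\item[(b)] $A$ is valid in \CPLs{} over all finite frames.
\item[(c)] $A$ is valid in all finite context models.
\end{enumerate}
If $A$ contains no $\Diamond$, the same is true with \CPL{} in place of
\CPLs.
\end{lemma}

\begin{proof}
Clearly (a) implies (b). Given a finite context model, let
$\Gamma=\{C[w]:C\in\gamma_w\}$. By Lemma~\ref{lem:eval} and induction on the
accessibility relation, derivability from $\Gamma$ coincides with forcing;
in particular no world derives $\bot$. So (b) implies (c).

Now suppose $\Gamma$ does not derive $A[r]$, and discard all worlds except
those $w\succeq r$. By $\bot E$, none of them derives $\bot$. By
Lemma~\ref{lem:eval}, the sets $\gamma_w=\Gamma^w$ form a context model in
which forcing is derivability. To make it finite, let $U(w)$ consist of the
subformulas $\Box B$ of $A$ that hold at $w$ and the subformulas $\Diamond B$
that do not. By transitivity, $w\prec v$ implies $U(w)\subseteq U(v)$. A
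modal subformula $M\notin U(w)$ has a witness $v\succ w$, that is, a world
with $v\nVdash B$ if $M=\Box B$ and with $v\Vdash B$ if $M=\Diamond B$.
Choose a maximal witness; then $M\in U(v)$. Since $U$ grows strictly at each
choice, closing $\{r\}$ under these choices yields a finite set. Restricting
to this set preserves $B^w$ for all subformulas $B$ of $A$, so $r\nVdash A$
still. Thus (c) implies (a).

For \CPL, the proof of Lemma~\ref{lem:eval} works without the supposition.
The argument above then goes through, except that some $\Gamma^w$ may be
inconsistent. Such worlds force everything, and deleting them does not affect
which boxes hold.
\end{proof}

We can trade contexts for substitutions by a known construction from
unification theory \citep[cf.][]{wro95}.

\begin{lemma}[Contexts as substitutions]\label{lem:proj}
A \CPL-proposition that is valid in all finite substitution models is valid
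in all finite context models.
\end{lemma}

\begin{proof}
Let $G$ be a consistent plain proposition. It suffices to find $\theta$ such
that $\ipc\theta C$ iff $G\ipc C$, for all plain \CPL-propositions $C$. By
Glivenko's theorem some classical valuation satisfies $G$. Let $\hat C$ be
$G\supset C$ if $C$ is true under this valuation, and
$\neg\neg G\wedge(G\supset C)$ if it is false. Put $\theta p=\hat p$.

We claim that $\theta C$ is equivalent to $\hat C$. First, $\hat\bot$ is
equivalent to $\bot$. Next, $\hat C\supset\hat D$ is equivalent to
$G\supset C\supset D$, except when $C$ is true and $D$ is false. In that case
there is the further conjunct $(G\supset C)\supset\neg\neg G$, which is
equivalent to $\neg\neg G$. This proves the claim by induction. Now $\hat C$
implies $G\supset C$. Conversely, if $G\ipc C$ then $C$ is true, so
$\ipc\hat C$.
\end{proof}

\subsection{Provability in arithmetic}

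We take $\HA$ with symbols for all primitive recursive functions
\citep{tro73}. Its axioms are sentences. Apart from induction, they are
universal closures of formulas $a_1\wedge\dots\wedge a_m\to b$ with $a_i$ and
$b$ atomic; we count $\bot$ as atomic and include the equality axioms.

From now on $T=\HA+\tau$ is a \emph{finite extension}, given by one sentence
$\tau$, and $\Prv$ is its standard provability predicate. The derivability
conditions, formalized $\Sigma_1$-completeness and L\"ob's principle
$\Prv(\Prv\varphi\to\varphi)\to\Prv\varphi$ are available in $\HA$. The
theory is \emph{$\Sigma_1$-sound} if all its $\Sigma_1$ theorems are true.

Let $u_n(x)$ be a prenex universal $\Sigma_n$ formula with an atomic matrix,
and let $\lambda_n$ be $\forall x\,(u_n(x)\vee\neg u_n(x))$. Then
$\HA_n=\HA+\lambda_n$, provably in $\HA$, so $\HA_n$ is a finite extension.
The results about disjunction use one further property of $\lambda_n$. Call
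$\tau$ \emph{self-deciding} if
\begin{itemize}
\item $T\vdash\psi\vee\neg\psi$ for every subformula $\psi$ of $\tau$, and
\item $T\vdash\forall x\,\psi\vee\exists x\,\neg\psi$ for every subformula
$\forall x\,\psi$ of $\tau$.
\end{itemize}
By induction on the prefix, $\HA_n$ proves the disjunction of any $\Sigma_n$
or $\Pi_n$ formula with its prenex dual. Every subformula of $\lambda_n$ is
such a formula, the negation of one, or a theorem of $\HA_n$. Hence
$\lambda_n$ is self-deciding.

A \emph{realization} $*$ maps atoms to arithmetical sentences. It is extended
to commute with the plain connectives, and
\[
(\Box A)^*=\Prv A^*,\qquad(\Diamond A)^*=\neg\Prv\neg\Fef A^*.
\]
The operator $\Fef$ is defined in Section~\ref{sec:fef}. It cannot simply be
omitted: $\neg\Diamond A\supset\Box\neg A$ would then be arithmetically valid
for $\HA_1$, and Simmons and Toninho show that this scheme fails in \CPLs. A
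proposition $A$ is \emph{$T$-valid} if $T\vdash A^*$ for every realization.
The \emph{provability logic} of $T$ is the set of $T$-valid
$\Box$-propositions. This is the usual notion, and does not involve $\Fef$.

\subsection{A note on formalization}

Our metatheory is classical, and the proofs have not been machine checked.
Some of them must also be carried out inside $\HA$. We call a result
\emph{verifiable} if the numbers and proofs that it asserts to exist are
primitive recursive functions of its data, and $\HA$ proves these functions
correct. We use the following standard fact
\citep[see][Section~1.5]{tro73}; its formalized version is also the basis of
\citet{vis02}.

\begin{itemize}
\item \emph{Reflection principle}: For every finite set $F$ of sentences and
every formula $\varphi(x)$, the theory $\HA+F$ proves that, for all $x$, if
the instance of $\varphi$ at the numeral for $x$ is derivable from $F$ in
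intuitionistic logic, then $\varphi(x)$. This is verifiable.
\end{itemize}

\noindent
Everything else that we claim to be verifiable is obtained from this
principle by explicit recursions on numbers, formulas and derivations.

\section{Provability with an oracle}\label{sec:oracle}

The theories $\HA_n$ lack the disjunction property, so the usual slash
arguments do not apply to them directly. We repair this by letting proofs
consult the truth about the subformulas of $\tau$. Unless we say otherwise,
$T$ is an arbitrary finite extension throughout this section.

Let $O=\{\psi_1,\dots,\psi_N\}$ be the set of subformulas of $\tau$ and of
$\neg u_1(x)$. Regard numbers as codes of finite sets, and let the equation
$m_i(\vec x,e)=0$ express $\langle i,\vec x\rangle\in e$. The formula
\[
o(e)\;=\;\bigwedge_{i\le N}\forall\vec x\,
\big(m_i(\vec x,e)=0\to\psi_i(\vec x)\big)
\]
says that $e$ is a finite set of true instances of members of $O$. Let $T_k$
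be the set of axioms of $T$ with code at most $k$. Define
\[
\Orc_k\varphi\;=\;\exists e\,\exists p\,
\big(o(e)\wedge\mathit{prf}(k,e,p,\ulcorner\varphi\urcorner)=0\big),
\]
where the equation says that $p$ derives $o(\bar e)\to\varphi$ from $T_k$.
Free variables of $\varphi$ are replaced by the numerals of their values, so
they remain free in $\Orc_k\varphi$.

\begin{lemma}[Defining principles of the oracle]\label{lem:oracle}
There is a number $k_0$ such that $\HA$ proves the following for all
$k\ge k_0$:
\begin{itemize}
\item[(O1)] $\Orc_k$ is monotone in $k$, holds of everything derivable from
$T_k$, and is closed under modus ponens.
\item[(O2)] $\psi\to\Orc_k\psi$, when $\psi\in O$ or $\psi=o(e)$.
\item[(O3)] $\forall l\,(\Orc_l\varphi\to\Orc_k\Orc_l\varphi)$.
\end{itemize}
Moreover, verifiably, for every number $k$ and sentence $\varphi$:
\begin{itemize}
\item[(O4)] $T\vdash\Orc_k\varphi\to\varphi$.
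\end{itemize}
\end{lemma}

\begin{proof}
Choose $k_0$ so that $T_{k_0}$ has the equality axioms and defining equations
needed to evaluate $m_i$, $\mathit{prf}$ and $\cup$ on numerals, and proves
$o(e\cup e')\to o(e)\wedge o(e')$. For (O1), use the empty set and unions as
witnesses $e$. For (O2), use $\{\langle i,\vec x\rangle\}$ or $e$ itself. For
(O3), keep the same $e$, and note that $T_{k_0}$ proves the true equation
about $\mathit{prf}$. Finally, (O4) is the reflection principle for $T_k$ and
the formula $o(e)\to\varphi$.
\end{proof}

\subsection{The slash}

Given a number $j$ and a sentence $\chi$, write $P\varphi$ for
$\Orc_j(\chi\to\varphi)$. The translation $\varphi^P$ leaves atomic formulas
unchanged, commutes with $\wedge$, $\vee$ and $\exists$, and satisfies
\[
(\varphi\to\psi)^P=(\varphi^P\to\psi^P)\wedge P(\varphi\to\psi),
\qquad
(\forall x\,\varphi)^P=\forall x\,\varphi^P\wedge P(\forall x\,\varphi).
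\]
This is the de Jongh translation of \citet{vis02}, a formalized slash, with
the oracle added.

\begin{lemma}[Slash]\label{lem:slash}
For every number $k$ and sentence $\xi$ there is $j\ge\max(k,k_0)$ such that,
for every sentence $\chi$,
\begin{itemize}
\item $T\vdash\Orc_k\xi\to\xi^P$, and
\item $T\vdash\varphi^P\to P\varphi$ for every subformula $\varphi$ of $\xi$.
\end{itemize}
This is verifiable.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the derivation of $\Orc_k\xi\to\xi$ given by (O4). Choose
$j\ge\max(k,k_0)$ so that $T_j$ contains the axioms used in $\mathcal D$,
together with the equality axioms and defining equations needed to evaluate
the function symbols of $\mathcal D$. We consider only formulas in these
symbols. Provably in $\HA$, the operator $P$ holds of the axioms in $T_j$ and
of true equations, is closed under logical consequence, and commutes with
substitution of terms. We proceed in four steps.

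First, $\HA$ proves $\varphi^P\to P\varphi$ and
$(\varphi[t/x])^P\leftrightarrow\varphi^P[t/x]$. Both follow from these
properties by induction on $\varphi$.

Second, if $\varphi$ follows logically from $\varphi_1,\dots,\varphi_m$, then
$\HA\vdash\bigwedge_i\varphi_i^P\to\varphi^P$. This is by induction on a
natural deduction derivation. Only the introduction rules for $\to$ and
$\forall$ require more than the same rule applied to the translations. They
also require $P\varphi$. But the first step gives each $P\varphi_i$, and $P$
is closed under consequence.

Third, $\HA\vdash\psi^P\leftrightarrow\psi$ for $\psi\in O$. This is by
induction on $\psi$: the set $O$ is closed under subformulas, and the added
conjunct $P\psi$ follows from $\psi$ by (O2). Similarly
$\HA\vdash o(e)\to o(e)^P$, because $o(e)$ implies $P\,o(e)$, and the
conjuncts added outside the $\psi_i$ apply $P$ to logical consequences of
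$o(e)$. Therefore $\HA\vdash\Orc_k\xi\to(\Orc_k\xi)^P$.

Fourth, $T\vdash\alpha^P$ for each axiom $\alpha$ used in $\mathcal D$. For
$\tau$ this follows from the third step. For an axiom of $\HA$ other than
induction, $\alpha^P$ follows from $\alpha$ and $P\alpha$. For an induction
axiom, $P\alpha$ supplies the outer added conjuncts. Assume the translation
of the antecedent $\varphi(0)\wedge\forall x(\varphi(x)\to\varphi(Sx))$.
Induction on $\varphi^P$ gives $\forall x\,\varphi^P$. By the first step $P$
holds of the antecedent, so $P\alpha$ gives $P(\forall x\,\varphi)$.

By the second and fourth steps, $T\vdash(\Orc_k\xi)^P\to\xi^P$. The third
step finishes the proof.
\end{proof}

\subsection{De Jongh's theorem from the inside}

\begin{lemma}[Independent sentences]\label{lem:dial}
There are sentences $\alpha_0,\alpha_1,\dots$, pairwise incompatible in
$\HA$, such that $T\vdash\neg\Orc_k\neg\alpha_\ell$ for all numbers $k$ and
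$\ell$. This is verifiable.
\end{lemma}

\begin{proof}
Identify numbers with pairs. By the diagonal lemma there is a formula
$\alpha(x)$ such that, writing $D(\langle k,x\rangle)$ for
$\Orc_k\neg\alpha(x)$,
\[
\HA\vdash\alpha(x)\leftrightarrow
\exists k\,\big(D(\langle k,x\rangle)\wedge
\forall c<\langle k,x\rangle\,\neg D(c)\big).
\]
Put $\alpha_\ell=\alpha(\bar\ell)$. These sentences are incompatible, because
$D$ has at most one least witness. We construct a proof of $\neg D(\bar c)$
by recursion on $c=\langle k,\ell\rangle$. The earlier proofs give
$T\vdash D(\bar c)\to\alpha_\ell$, and (O4) gives
$T\vdash D(\bar c)\to\neg\alpha_\ell$.
\end{proof}

\begin{theorem}[Internal de Jongh theorem]\label{thm:dejongh}
Let $X$ be a finite set of plain propositions, none of them
intuitionistically provable. There is a realization $\circ$ such that
$T\vdash\neg\Orc_kB^\circ$ for every $B\in X$ and every number $k$. For fixed
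$X$, this is verifiable.
\end{theorem}

\begin{proof}
Take an intuitionistic Kripke model on a finite tree whose root refutes every
member of $X$. By duplicating subtrees, we may assume that each node other
than a leaf has at least two children. Number the leaves, and introduce new
atoms $q_\ell$, with $q_\ell$ forced only at leaf $\ell$. Then
$\bigwedge_{\ell\not\ge x}\neg q_\ell$ is forced exactly at the nodes
$y\ge x$. So each old atom is equivalent in the model to a disjunction of
such conjunctions. After substituting these disjunctions, we may assume that
only the $q_\ell$ occur in $X$. Put $q_\ell^\circ=\alpha_\ell$.

For a node $x$, divide the subformulas of members of $X$ into the set $G_x$
of those forced at $x$ and the set $H_x$ of the others. Let
\[
\xi_x=\Big(\bigwedge G_x\supset\bigvee H_x\Big)^\circ.
\]
We show that $T\vdash\neg\Orc_k\xi_x$ for all $k$, by induction from the
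leaves to the root. This suffices, since $B^\circ$ logically implies $\xi_x$
when $B\in X$ and $x$ is the root.

Let $x$ be a leaf $\ell$. The sentence $\alpha_\ell$ decides the realization
of every atom in the way the leaf does, and hence the realization of every
subformula. Thus $\HA\vdash\xi_x\to\neg\alpha_\ell$, and
Lemma~\ref{lem:dial} applies with a sufficiently large index.

Let $x$ be any other node. Apply Lemma~\ref{lem:slash} to $k$ and $\xi_x$,
with $\chi=(\bigwedge G_x)^\circ$, and abbreviate $(C^\circ)^P$ to $C^P$.
Suppose $y>x$ and $C\in H_y$. Since $G_x\subseteq G_y$, the sentence
$PC^\circ$ implies $\Orc_j\xi_y$. The induction hypothesis therefore gives
\begin{equation}\label{eq:above}
T\vdash\neg C^P\qquad\mbox{whenever $C\in H_y$ for some $y>x$.}
\end{equation}
We now prove, by induction on $C$, that $T\vdash C^P$ if $C\in G_x$ and
$T\vdash\neg C^P$ if $C\in H_x$.
\begin{itemize}
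\item Atoms and $\bot$ belong to $H_x$ and are covered by \eqref{eq:above},
since there are at least two leaves above $x$.
\item Conjunctions and disjunctions are immediate.
\item Let $C=E\supset F$ be in $G_x$. Then $E\in H_x$ or $F\in G_x$, so
$T\vdash E^P\to F^P$. Also $T\vdash PC^\circ$, as $C^\circ$ is a conjunct of
$\chi$.
\item Let $C=E\supset F$ be in $H_x$. Either \eqref{eq:above} applies, or
$E\in G_x$ and $F\in H_x$. In the latter case $T$ refutes $E^P\to F^P$.
\end{itemize}
It follows that $T\vdash\neg\xi_x^P$, and so $T\vdash\neg\Orc_k\xi_x$. The
tree is fixed, so we have composed finitely many verifiable constructions.
\end{proof}

\subsection{Visser's rules}

For $m\ge1$, \emph{Visser's rule} $V_m$ is
\[
\frac{(E\supset A_{m+1}\vee A_{m+2})\vee C}
{\bigvee_{i=1}^{m+2}(E\supset A_i)\vee C}
\qquad\mbox{where }E=\bigwedge_{i=1}^m(A_i\supset B_i).
\]

\begin{theorem}[Closure under Visser's rules]\label{thm:visser}
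If $T$ contains $\HA_1$ and $\tau$ is self-deciding, then $T$ is verifiably
closed under each $V_m$, applied to arithmetical sentences.
\end{theorem}

\begin{proof}
Let $\chi=\bigwedge_{i\le m}(\varphi_i\to\varphi_i')$ and
$\xi=(\chi\to\varphi_{m+1}\vee\varphi_{m+2})$, and suppose
$T\vdash\xi\vee\eta$. Then $T\vdash\Orc_k(\xi\vee\eta)$ for a sufficiently
large $k$. Lemma~\ref{lem:slash}, with a logically true antecedent in $P$,
gives $l$ such that $T\vdash\Orc_l\xi\vee\Orc_l\eta$. Apply the lemma again,
now to $l$, $\xi$ and $\chi$, and put
\[
S=\bigvee_{i\le m+2}\Orc_j(\chi\to\varphi_i)\;\vee\;\Orc_l\eta.
\]
By (O4) it suffices to prove $S$ in $T$.

Reason in $T$ and assume $\neg S$. Then $\Orc_l\xi$, so $\xi^P$. For each $i$
we have $\neg P\varphi_i$, so $\neg\varphi_i^P$. For $i\le m$ we also have
$P(\varphi_i\to\varphi_i')$. Hence $\chi^P$, and therefore
$\varphi_{m+1}^P\vee\varphi_{m+2}^P$, a contradiction. Thus
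$T\vdash\neg\neg S$.

To remove the double negation we use the translation $\varphi^S$ of
\citet{fri78}, which replaces each atomic formula $b$ by $b\vee S$. It
preserves intuitionistic derivability and sends axioms of $\HA$ to theorems
of $\HA$. For $\psi\in O$, induction on $\psi$ shows that
$T\vdash\psi^S\leftrightarrow\psi\vee S$. The case of implication uses
decidability of the antecedent, and the case of $\forall x\,\psi$ uses
$\forall x\,\psi\vee\exists x\,\neg\psi$. Our hypotheses supply both, and the
other cases are pure logic. In particular $T\vdash\tau^S$, so $T$ is closed
under the translation. From $T\vdash\neg\neg S$ we obtain
$T\vdash(S^S\to S)\to S$.

Finally, $o(e)^S$ implies $\psi_i(\vec x)\vee S$ for each
$\langle i,\vec x\rangle\in e$. By induction on the size of $e$, it implies
$o(e)\vee S$. Given the form of $\Orc$, this shows $T\vdash S^S\to S$. Hence
$T\vdash S$.
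\end{proof}

\subsection{Provability at a consistent stage}\label{sec:fef}

Let $a$ be the diagonal Ackermann function. We use only the following
properties: $\HA$ proves that $a$ is total and that $a(k)\ge k$, and for each
primitive recursive $f$ there is a number $k_f$ such that
$\HA\vdash\forall k\ge k_f\;f(k)\le a(k)$. In the manner of \citet{fef60},
define
\[
\Fef\varphi\;=\;\exists k\ge k_0\,
\big(\Orc_k\varphi\wedge\neg\Orc_{a(k)}\bot\big).
\]
This says that $\varphi$ is provable from the oracle well before any
contradiction is. So $(\Diamond A)^*$ says that it is consistent for $A^*$ to
be provable in this way. This mirrors \CPLs, where $\Diamond A$ asks for a
derivation of $A$ at some accessible world.

\begin{lemma}[Defining principles of $\Fef$]\label{lem:fef}
For sentences $\varphi$ and $\psi$:
\begin{itemize}
\item[(F1)] $T$ proves $\Fef(\varphi\to\psi)\to\Fef\varphi\to\Fef\psi$ and
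$\neg\Fef\bot$.
\item[(F2)] If $T\vdash\varphi$, then $T\vdash\Fef\varphi$. Moreover
$T\vdash\Prv\varphi\to\Prv\Fef\varphi$.
\item[(F3)] $T\vdash\varphi\to\Fef\varphi$ if $\varphi$ is a conjunction of
$\Sigma_1$ sentences and negated $\Sigma_1$ sentences.
\item[(F4)] $T\vdash\neg\Fef B^\circ$ for $B$ and $\circ$ as in
Theorem~\ref{thm:dejongh}.
\end{itemize}
\end{lemma}

\begin{proof}
For (F1), take the larger of the two witnesses $k$; the second claim follows
from $k\le a(k)$.

For (F2), a proof of $\varphi$ yields a number $k\ge k_0$ and a proof of
$\Orc_k\varphi$, and (O4) yields a proof of $\neg\Orc_{a(k)}\bot$. This
argument can be carried out in $\HA$, because (O4) is verifiable and $a$ is
provably total.

For (F3), every $\Sigma_1$ sentence is equivalent in $\HA$ to an instance of
$u_1$. For these instances and their negations, use (O2) and
$T\vdash\neg\Orc_{a(k_0)}\bot$. The general case follows by (F1) and (F2).

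For (F4), Theorem~\ref{thm:dejongh} gives a primitive recursive $f\ge k_0$
such that $\HA\vdash\forall k\,\Orc_{f(k)}\neg\Orc_kB^\circ$. By (O3) and
(O1),
\[
\HA\vdash\forall k\,\big(\Orc_kB^\circ\to\Orc_{f(k)}\bot\big).
\]
So $T$ proves that no $k\ge k_f$ witnesses $\Fef B^\circ$. The finitely many
smaller $k$ are excluded by Theorem~\ref{thm:dejongh} itself.
\end{proof}

\section{Embedding models in arithmetic}\label{sec:embed}

\begin{theorem}[Embedding]\label{thm:embed}
Let $T$ be a $\Sigma_1$-sound finite extension containing $\HA_1$. Every
$T$-valid proposition is valid in all finite substitution models.
\end{theorem}

\begin{proof}
Suppose $r\nVdash A$ in a finite substitution model whose worlds form a set
$W$ of positive integers. Adjoin a world $0$ with $0\prec w$ for all
$w\in W$, and give it any substitution $\theta_0$. Forcing in $W$ is
unaffected.

\emph{The accessibility relation.} Following Solovay, use the diagonal lemma
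to define a provably recursive function $h$ and sentences
\[
S_w\;=\;\exists x\,h(x)=w\;\wedge\bigwedge_{v\succ w}\neg\exists x\,h(x)=v.
\]
We set $h(0)=0$. If $x$ is a $T$-proof of $\neg S_v$ and $h(x)\prec v$, then
$h(x+1)=v$; otherwise $h(x+1)=h(x)$. We have:
\begin{itemize}
\item[(S1)] $T$ proves that exactly one $S_w$ holds, for $w\in W\cup\{0\}$.
\item[(S2)] $T\vdash S_w\to\neg\Prv\neg S_v$ whenever $w\prec v$.
\item[(S3)] $T\vdash S_w\to\Prv\bigvee_{v\succ w}S_v$ for $w\in W$.
\item[(S4)] $S_0$ is true, and $T\nvdash\neg S_w$ for $w\in W$.
\end{itemize}
For (S1), $\Sigma_1$ excluded middle decides which worlds $h$ visits, and
these form a nonempty chain. For (S2), a provable sentence has arbitrarily
large proofs, and one of them would move $h$ from $w$ to $v$. For (S3), if
$h$ visits $w\ne0$, then $T$ proves both that fact and $\neg S_w$; now use
(S1) inside $\Prv$. For (S4), suppose $h$ leaves $0$. Then
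$T\vdash\bigvee_{w\in W}S_w$. By (S3) and induction on the accessibility
relation, each disjunct implies the $|W|$-fold iterate
$\Prv\cdots\Prv\bot$. Repeated use of $\Sigma_1$-soundness gives a
contradiction. So $h$ stays at $0$, and no $\neg S_w$ with $w\in W$ has a
proof.

\emph{The worlds.} Let $X$ consist of the propositions $\theta_wB^w$, where
$w\in W$ and $B$ is a subformula of $A$ with $w\nVdash B$. Take $\circ$ from
Theorem~\ref{thm:dejongh}, and put
\[
p^*=\bigvee_{w\in W\cup\{0\}}\big(S_w\wedge(\theta_wp)^\circ\big).
\]
We claim that, for all $w\in W$ and all subformulas $B$ of $A$,
\begin{equation}\label{eq:truth}
T\vdash S_w\to\big(B^*\leftrightarrow(\theta_wB^w)^\circ\big).
\end{equation}
Note that $T\vdash S_w\to\Fef S_w$ by (F3). So by (F1), (F2) and (F4),
statement \eqref{eq:truth} has two consequences:
\begin{align}
w\Vdash B&\quad\mbox{implies}\quad
T\vdash S_w\to B^*\wedge\Fef B^*,\label{eq:plus}\\
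w\nVdash B&\quad\mbox{implies}\quad
T\vdash S_w\to\neg\Fef B^*.\label{eq:minus}
\end{align}
We prove \eqref{eq:truth} by induction on $B$. Atoms follow from (S1), and
the plain connectives are immediate. There are four modal cases.
\begin{itemize}
\item $\Box C$ holds at $w$. By \eqref{eq:plus} and (S3),
$T\vdash S_w\to\Prv C^*$.
\item $\Box C$ fails at $w$, say $v\succ w$ and $v\nVdash C$. By (F2) and
\eqref{eq:minus}, $T\vdash\Prv C^*\to\Prv\neg S_v$. By (S2),
$T\vdash S_w\to\neg\Prv C^*$.
\item $\Diamond C$ holds at $w$, say $v\succ w$ and $v\Vdash C$. By
\eqref{eq:plus}, $T\vdash\Prv\neg\Fef C^*\to\Prv\neg S_v$. By (S2),
$T\vdash S_w\to(\Diamond C)^*$.
\item $\Diamond C$ fails at $w$. By \eqref{eq:minus} and (S3),
$T\vdash S_w\to\Prv\neg\Fef C^*$, so $T\vdash S_w\to\neg(\Diamond C)^*$.
\end{itemize}

If $T$ proved $A^*$, it would prove $\Fef A^*$, and hence $\neg S_r$ by
\eqref{eq:minus}. This contradicts (S4).
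\end{proof}

\section{\CPLs{} as a logic of provability}\label{sec:cpl}

We can now answer the opening question. Validity in \CPLs{} is defined by
quantifying over frames and contexts, so soundness also needs an argument. We
turn an unprovable realization into a countermodel.

\begin{theorem}[Arithmetical soundness and completeness of \CPLs]
\label{thm:cpl}
Let $T$ be a $\Sigma_1$-sound finite extension containing $\HA_1$. A
\CPL-proposition is valid in \CPLs{} over all transitive, converse
well-founded accessibility relations if and only if it is $T$-valid. For
propositions without $\Diamond$, the same holds for \CPL.
\end{theorem}

\begin{proof}
The backward direction follows from Theorem~\ref{thm:embed} and
Lemmas~\ref{lem:proj} and~\ref{lem:finite}. For the forward direction,
suppose $T\nvdash A^*$. By Lemma~\ref{lem:finite} it suffices to refute $A$
in a finite context model.

\emph{Types.} Let $\mathcal M$ be the set of modal subformulas of $A$. Put
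$\kappa_{\Box B}=B^*$ and $\kappa_{\Diamond B}=\neg\Fef B^*$. For
$s\subseteq\mathcal M$ define
\begin{gather*}
\delta_s=\bigwedge_{M\in s}\Prv\kappa_M\wedge
\bigwedge_{M\in\mathcal M\setminus s}\neg\Prv\kappa_M,\\
\Pos(s)=\{B:\Box B\in s\},\qquad
\Neg(s)=\{B:\Diamond B\in s\}\cup\{\bot\}.
\end{gather*}
Call $s$ \emph{consistent} if $T\nvdash\neg\delta_s$. By $\Sigma_1$ excluded
middle, $T$ proves the disjunction of the $\delta_s$ over all consistent $s$.
Obtain $B^s$ from a subformula $B$ of $A$ by replacing its outermost modal
subformulas: boxes in $s$ and diamonds outside $s$ become $\top$, and the
others become $\bot$. Then
$T\vdash\delta_s\to(B^*\leftrightarrow(B^s)^*)$. Consequently, if
$E_1^t,\dots,E_m^t\ipc B^t$, then $T$ proves
\begin{equation}\label{eq:transfer}
\delta_t\wedge\bigwedge_iE_i^*\to B^*
\qquad\mbox{and}\qquad
\delta_t\wedge\bigwedge_i\Fef E_i^*\to\Fef B^*,
\end{equation}
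the second by (F1)--(F3).

\emph{The model.} The worlds are the pairs $(s,\gamma)$, where $s$ is
consistent and $\gamma$ is an intuitionistically consistent subset of
$\{B^s:B\mbox{ a subformula of }A\}$. The context at this world is $\gamma$.
Let $(s,\gamma)\prec(t,\gamma')$ when
\begin{itemize}
\item $s\subsetneq t$,
\item $\gamma'\ipc B^t$ for every $B\in\Pos(s)$, and
\item $\gamma'\ipc B^t$ for no $B\in\Neg(s)$.
\end{itemize}
This relation is irreflexive. It is transitive because $\Pos$ and $\Neg$ are
monotone.

We claim that $B^{(s,\gamma)}=B^s$ for all subformulas $B$ of $A$, by
induction on $B$. Only modal subformulas $M$ need attention, and for $M\in s$
the claim follows from the definition of $\prec$. So let $M\notin s$. Put
\[
(G,H)=
\begin{cases}
(\Pos(s),\ \Neg(s)\cup\{C\})&\mbox{if }M=\Box C,\\
(\Pos(s)\cup\{C\},\ \Neg(s))&\mbox{if }M=\Diamond C.
\end{cases}
\]
It suffices to find a consistent $t\supseteq s\cup\{M\}$ such that $G^t$
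derives no member of $H^t$. For then $(t,G^t)$ is a world accessible from
$(s,\gamma)$. It fails to force $C$ if $M=\Box C$, and forces $C$ if
$M=\Diamond C$.

Suppose there is no such $t$. Let
\[
\rho=\bigwedge_{M'\in s}\Prv\kappa_{M'}\;\wedge
\bigwedge_{B\in\Pos(s)}(B^*\wedge\Fef B^*)\;\wedge
\bigwedge_{B\in\Neg(s)}\neg\Fef B^*.
\]
By $\Sigma_1$-completeness, (F1) and (F2), we have
$T\vdash\delta_s\to\Prv\rho$. For each consistent $t\supseteq s\cup\{M\}$,
some $B\in H$ satisfies $G^t\ipc B^t$, and \eqref{eq:transfer} gives
\[
T\vdash\rho\wedge\delta_t\to\kappa_M.
\]
Indeed, for $M=\Box C$ we obtain $C^*$ if $B=C$, and a contradiction if
$B\in\Neg(s)$. For $M=\Diamond C$, the assumption $\Fef C^*$ yields
$\Fef B^*$, contrary to $\rho$. Now $\rho\wedge\Prv\kappa_M$ implies the
disjunction of these $\delta_t$. Hence
$T\vdash\rho\to(\Prv\kappa_M\to\kappa_M)$, and L\"ob's principle gives
$T\vdash\delta_s\to\Prv\kappa_M$. As $M\notin s$, this contradicts the
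consistency of $s$. The claim follows.

Since $T\nvdash A^*$, there is a consistent $s$ for which $A^s$ is not
intuitionistically provable. Then $(s,\emptyset)\nVdash A$.
\end{proof}

The theorem does not require $\tau$ to be self-deciding. It applies, for
example, to $\HA_1$ extended by excluded middle for $\Pi_n$ formulas, or by
double negation elimination for $\Sigma_n$ formulas.

\section{Axiomatic characterization}\label{sec:axiom}

We turn to $\Box$-propositions, with conjunction and disjunction allowed.
\emph{Semi-classical G\"odel-L\"ob logic}, $\SGL$, has modus ponens and
necessitation as its rules. Its axioms are the schemes of intuitionistic
propositional logic and the following:
\begin{tabbing}
$\quad(\mathit{Dec})$~~~\=\kill
$\quad(K\Box)$\>$\Box(A\supset B)\supset\Box A\supset\Box B$\\
$\quad(4\Box)$\>$\Box A\supset\Box\Box A$\\
$\quad(\mathit{GL})$\>$\Box(\Box A\supset A)\supset\Box A$\\
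$\quad(\mathit{Dec})$\>$\Box A\vee\neg\Box A$\\
$\quad(V\Box)$\>$\Box A\supset\Box B$, whenever $A/B$ is an instance of some
$V_m$
\end{tabbing}

A rule $B/C$ between plain propositions is \emph{admissible} if
$\ipc\theta B$ implies $\ipc\theta C$ for every substitution $\theta$. We use
the theorem of \citet{iem01} that Visser's rules are a basis: if $B/C$ is
admissible, then $C$ can be derived from $B$ and intuitionistic theorems by
modus ponens and the rules $V_m$. By induction on such a derivation, $\SGL$
proves every substitution instance of $\Box B\supset\Box C$.

\subsection{Provable principles}

\begin{lemma}[Finite models for $\SGL$]\label{lem:sgl}
A $\Box$-proposition that is valid in all finite substitution models is
provable in $\SGL$.
\end{lemma}

\begin{proof}
Suppose $\SGL\nvdash A$, and let $\mathcal M$ be the set of boxed subformulas
of $A$. For $s\subseteq\mathcal M$, define $B^s$ as in the proof of
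Theorem~\ref{thm:cpl}, and put
\[
D_s=\bigwedge_{M\in s}M\wedge\bigwedge_{M\in\mathcal M\setminus s}\neg M,
\qquad
G_s=\bigwedge_{\Box B\in s}B.
\]
Now call $s$ consistent if $\SGL\nvdash\neg D_s$. Using $(\mathit{Dec})$, the
logic proves $D_s\vee\neg D_s$ and the disjunction of the consistent $D_s$.
Under the hypothesis $D_s$, it proves each subformula $B$ equivalent to
$B^s$.

Let $s$ be consistent and $\Box C\in\mathcal M\setminus s$. We claim that
there are a consistent $t\supseteq s\cup\{\Box C\}$ and a substitution
$\theta$ such that $\theta G_s^t$ is intuitionistically provable and
$\theta C^t$ is not. Otherwise $G_s^t/C^t$ is admissible for every such $t$.
By the disjunction property of intuitionistic logic, so is
$G_s^t\vee q\,/\,C^t\vee q$, where $q$ is a new atom. Substituting
$\neg D_t$ for $q$, we obtain
\[
\SGL\vdash\Box(G_s^t\vee\neg D_t)\supset\Box(C^t\vee\neg D_t).
\]
Now $D_s$ implies $\Box G_s$, and $G_s$ implies $G_s^t\vee\neg D_t$. Also
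$C^t\vee\neg D_t$ implies $D_t\supset C$. So $D_s$ implies
$\Box(D_t\supset C)$ for all these $t$. By $(4\Box)$, $D_s$ implies
$\Box\bigwedge s$, and $\bigwedge s\wedge\Box C$ implies the disjunction of
these $D_t$. Hence $D_s$ implies $\Box(\Box C\supset C)$, and therefore
$\Box C$. This contradicts the consistency of $s$.

Let $\Theta$ be a finite set containing the identity and one such $\theta$
for each pair $s,\Box C$. Take as worlds the pairs $(s,\theta)$, with $s$
consistent and $\theta\in\Theta$; the substitution at this world is $\theta$.
Let $(s,\theta)\prec(t,\theta')$ when $s\subsetneq t$ and
$\ipc\theta'G_s^t$. This relation is irreflexive and transitive. By induction
on subformulas $B$ of $A$, we have $B^{(s,\theta)}=B^s$. For a box in $s$
this follows from the definition of $\prec$, and for a box outside $s$ it
follows from the claim. Finally, some consistent $s$ has $A^s$ unprovable,
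and then $(s,\mathrm{id})\nVdash A$.
\end{proof}

\begin{theorem}[The provability logic of $\HA_n$]\label{thm:main}
Let $T=\HA_n$ with $n\ge1$. More generally, let $T=\HA+\tau$ be
$\Sigma_1$-sound and contain $\HA_1$, with $\tau$ self-deciding. For a
$\Box$-proposition $A$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\SGL\vdash A$.
\item[(b)] $T\vdash A^*$ for every realization $*$.
\item[(c)] $A$ is valid in all finite substitution models.
\end{enumerate}
Moreover, $\SGL$ is decidable.
\end{theorem}

\begin{proof}
We first show that (a) implies (b). The axiom $(\mathit{Dec})$ is $T$-valid
because $\Prv$ is $\Sigma_1$, and $(V\Box)$ is $T$-valid because
Theorem~\ref{thm:visser} is verifiable. The remaining axioms and rules follow
from the derivability conditions and L\"ob's principle.
Theorem~\ref{thm:embed} shows that (b) implies (c), and Lemma~\ref{lem:sgl}
shows that (c) implies (a).

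The theorems of $\SGL$ are recursively enumerable. So are the non-theorems,
by (c): only the values of the substitutions on the atoms of $A$ matter, and
forcing in a finite substitution model is decidable.
\end{proof}

Only the step from (a) to (b) uses that $\tau$ is self-deciding. Thus $\SGL$
is the largest provability logic of any $\Sigma_1$-sound finite extension
containing $\HA_1$. By Theorem~\ref{thm:cpl}, all these logics agree with
each other, and with \CPL{} and \CPLs{} over transitive relations, on the
connectives $\supset$, $\bot$ and $\Box$.

\subsection{True principles}

Let $\SGL^\omega$ be the closure under modus ponens of the theorems of $\SGL$
and the schemes $\Box B\supset B$ and $B\vee\neg B$. Let $R(A)$ be the
conjunction of the propositions $\Box B\supset B$, taken over the subformulas
$\Box B$ of $A$.

\begin{theorem}[The true provability logic of $\HA_n$]\label{thm:true}
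Let $T$ be as in Theorem~\ref{thm:main}, with $\tau$ true in the standard
model. For a $\Box$-proposition $A$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\SGL\vdash\neg\neg(R(A)\supset A)$.
\item[(b)] $A\in\SGL^\omega$.
\item[(c)] $A^*$ is true in the standard model for every realization $*$.
\end{enumerate}
In particular, $\SGL^\omega$ is decidable.
\end{theorem}

\begin{proof}
Clearly (a) implies (b). All theorems of $T$ are true, so (b) implies (c).

Suppose (a) fails. By Lemma~\ref{lem:sgl}, some world $r$ of a finite
substitution model does not force $\neg\neg(R(A)\supset A)$. Discard all
worlds except those $w\succeq r$. By Glivenko's theorem,
$\theta_r(R(A)\supset A)^r$ is false under some classical valuation. Replace
$\theta_r$ by its composite with the corresponding substitution of $\top$ and
$\bot$ for atoms. No $B^w$ changes, and now $r\Vdash R(A)$ and
$r\Vdash\neg A$.

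Carry out the construction of Theorem~\ref{thm:embed} with
$\theta_0=\theta_r$. If a subformula $\Box C$ of $A$ holds at $r$, then
$r\Vdash C$, so $\Box C$ holds at $0$. The converse is clear. Hence
$B^0=B^r$ for every subformula $B$ of $A$, and $0$ and $r$ force the same
subformulas.

We extend \eqref{eq:truth} to $w=0$ by the same induction. Only the case in
which $\Box C$ holds at $0$ is new, since the earlier argument used (S3). In
that case every world forces $C$, including $0$. By the induction hypothesis
and (S1), $T\vdash C^*$, and so $T\vdash\Prv C^*$.

We conclude that $T\vdash S_0\to\neg A^*$. Since $S_0$ is true, $A^*$ is
false.
\end{proof}

\section{Conclusion}\label{sec:conc}

Reflection over a finished stratum corresponds in arithmetic to excluded
middle for provability statements. This correspondence makes \CPLs, over
transitive accessibility relations, the disjunction-free logic of every
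$\Sigma_1$-sound finite extension of $\HA_1$. It also leads to both of
Solovay's theorems for each $\HA_n$ with $n\ge1$, where the only further
principles needed for disjunction are Visser's rules.

\subsection{Related work}

\citet{st12} prove that a list of modal axioms, including L\"ob's, is sound
for their logics. They give no arithmetical interpretation.

The closest completeness theorems are those of \citet{sol76} for Peano
arithmetic and \citet{moj22} for $\HA$. The latter builds on the
$\Sigma_1$-provability logic of $\HA$ \citep{am18,vz19}. Provability logics
are not monotone in the theory, and $\SGL$ is incomparable with the logic of
$\HA$. The logic of $\HA$ lacks $(\mathit{Dec})$, and it contains Leivant's
principle $\Box(A\vee B)\supset\Box(A\vee\Box B)$, which together with
$(\mathit{Dec})$ yields $\Box\Box\bot$. We make no use of the completeness
theorems for $\HA$. Models that attach a theory to each world also occur in
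Mojtahedi's proof, and are studied by \citet{ms25}. Two interacting
provability predicates are used in a Solovay construction by \citet{vz19}.

Most of our tools are adaptations of older ones. Theorem~\ref{thm:dejongh} is
a form of the theorem of \citet{dj70}. Describing the nodes of a tree by its
leaves goes back to \citet{smo73}, and \citet{jvv11} extend de Jongh's theorem
to $\HA$ over many intermediate logics. The verification of Visser's rules in
$\HA$ by a formalized slash is due to de Jongh and Visser \citep{vis02}. The
soundness of Friedman's translation for $\HA_n$ appears in \citet{fk21}. The
fixed point in Lemma~\ref{lem:dial} is of the kind used by \citet{kri62} and
\citet{woo11}. What we add is an oracle for the subformulas of the extra
axiom, which makes the slash available in every finite extension. The
resulting refutation of $\Fef B^\circ$ inside $T$ is what allows
intuitionistic countermodels to be placed at Solovay's worlds.

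\subsection{Future work}

When $\tau$ is not self-deciding, we have determined the provability logic
only on the language of \CPL, and bounded it by $\SGL$ on the full language.
The full logic of $\HA$ with excluded middle for $\Pi_2$ formulas is a
natural next case. We have also not treated $\Diamond$ and $\vee$ together.
Theorem~\ref{thm:embed} covers that language, but we have no matching
soundness theorem. Finally, our interpretation of $\Diamond$ depends on the
axiom $\tau$, the coding and the function $a$, although the resulting logic
does not. It would be useful to have an interpretation that involves no such
choices.

\end{document}
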